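# How Long Can Acting Local Take? Sharp Bounds for Trust-Region Search over High-Dimensional Categorical Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods for categorical Bayesian optimisation climb to a local maximum and then restart. Existing theory shows that a climb is finite, but bounds it only by the size of the search space. We determine how long it can be. On a sample from the Gaussian process prior of CASMOPOLITAN in $d$ variables, with fixed lengthscales and radius, the longest climb has
$$d^{\left(\frac12+o(1)\right)\frac{\log d}{\log\log d}}$$
steps with high probability. The upper bound extends to every bounded black-box objective after an inverse-polynomial perturbation by this prior. No acquisition function gives a better guarantee over all such objectives and starting points. We also find the exponent for rougher priors in the same family: the longest climb remains superpolynomial until the correlation between neighbouring inputs is bounded away from one.

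## 1 Introduction

Bayesian optimisation (BO) in high dimensions often works best when it is local. TuRBO (Eriksson et al., 2019) confines its queries to a trust region (TR) around the best input found so far, and restarts when progress stops. CASMOPOLITAN (Wan et al., 2021) brings this design to categorical and mixed spaces, using Hamming balls as TRs and a Gaussian process (GP) with an exponentiated overlap kernel.

The cost of one restart is not understood. Wan et al. show that a restart on a categorical space reaches a local maximum in finitely many iterations, assuming that the surrogate is accurate in small TRs. They then state regret bounds in the number of *restarts*. Converting these into bounds on *evaluations* requires the length of a restart, for which the finiteness argument gives only an exponential bound.

There are two obstacles to improving this. First, for an arbitrary function on $\{0,1\}^d$, finding a local maximum takes $2^{d/2-o(d)}$ queries (Aldous, 1983), so the prior must play a role. Second, the prior has interactions of every order, with rapidly decreasing sizes. High-order terms are too small to break ties quickly, yet they can decide whether a small move is an improvement.

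We determine the exponent, including its leading constant. Our contributions are:

- **An upper bound for every objective.** After a small GP perturbation of any bounded function, every sequence of improving moves of bounded radius has at most quasi-polynomial length. Nothing is assumed about the surrogate, the acquisition function or the starting point.
- **Matching lower bounds.** A typical sample of the prior contains a counter that forces this many moves within a subcube. For lengthscale parameters at least $\log^3 d$, the sample has starting points from which no acquisition function can avoid running the counter.
- **The dependence on the lengthscale.** If neighbouring inputs have correlation about $1-e^{-s}$, where $s\to\infty$ and $s\le\log d+O(1)$, the longest climb has $d^{(1/2+o(1))s/\log s}$ steps. For bounded $s$ it is polynomial.

## 2 Related work

**Local and categorical BO.** Wu et al. (2023) analyse the convergence of local BO to approximate stationary points in continuous spaces. The CASMOPOLITAN kernel is a reparametrisation of the diffusion kernel on the Hamming graph (Kondor and Lafferty, 2002; Doumont et al., 2025), which COMBO also uses (Oh et al., 2019). We know of no earlier subexponential upper bound, or superpolynomial lower bound, on the longest improving sequence under the CASMOPOLITAN prior.

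**Local search in the worst case.** Designed instances can make every improving sequence from some start exponentially long (Schäffer and Yannakakis, 1991; Horn et al., 1994; Kaznatcheev and Volgering, 2026). The counter in App. B.3 is of this type. Whether such landscapes are common has been asked in evolutionary biology (Srivastava et al., 2026). We show that superpolynomial traps occur with high probability in a standard Gaussian model.

**Smoothed analysis of local search.** For Max-Cut with perturbed edge weights, single flips terminate within $d^{O(\log d)}$ steps (Etscheid and Röglin, 2017), later improved to $d^{O(\sqrt{\log d})}$ (Chen et al., 2020). On complete graphs they terminate in polynomially many steps (Angel et al., 2017), and Chen et al. (2023) prove a quasi-polynomial bound for double flips. These results concern objectives with pairwise interactions. We allow an arbitrary objective and any radius, but we perturb interactions of all orders.

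**Ideas we build on.** Like those works, we show that long stretches with little gain are unlikely. Our union bound encodes a stretch by a short list of informative points, in the spirit of Kleitman and Winston (1982). Lemma B.1 is a Gaussian analogue of rank bounds for low-degree polynomials on subsets of the cube (Ben-Eliezer et al., 2012).

The closest precursor of our lower bound is Michel and Scott (2024). On a designed sparse graph with random weights, they use auxiliary vertices to tune the gains of a binary counter, which produces long sequences of triple flips. We follow this plan inside the prior itself, where one set of variables must tune $d^{1-o(1)}$ coefficients at once. For this we use the second moment method of random partitioning (Karmarkar et al., 1986; Turner et al., 2020).

## 3 The Length of a Restart in Categorical and Mixed Search Spaces

**Problem Statement.** Let $\mathcal H=\prod_{i=1}^d\{1,\dots,n_i\}$, where $2\le n_i\le n$ and $n$ is fixed. We maximise
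$$f=F+\sigma g,\qquad g\sim \mathrm{GP}(0,k),$$
from noiseless evaluations. Here $F:\mathcal H\to\mathbb R$ is any deterministic function and $\sigma>0$. The case $F=0$ is the usual Bayesian setting, and small $\sigma$ gives a smoothed analysis of $F$.

We write $\operatorname{osc}F=\max F-\min F$, and $V_r\le(dn)^r$ for the number of points in a Hamming ball of radius $r$. Logarithms are natural. Asymptotic notation and "with high probability" (w.h.p.) refer to $d\to\infty$.

### 3.1 Categorical Search Space

**Kernel.** The kernel of Wan et al. (2021) is $k_h(\mathbf h,\mathbf h')=\exp\big(\frac1d\sum_i\ell_i\,\delta(h_i,h_i')\big)$. Dividing by its variance gives
$$k(\mathbf h,\mathbf h')=\prod_{i:\,h_i\ne h_i'}\rho_i,\qquad \rho_i=e^{-\ell_i/d}.\tag{1}$$
In this parametrisation, a larger $\ell_i$ gives a rougher function. Our upper bound applies to every *product kernel*
$$k(\mathbf h,\mathbf h')=\prod_{i=1}^dK_i(h_i,h_i'),\qquad K_i\succeq aI,\tag{2}$$
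where each $K_i$ has unit diagonal and $0<a\le1$. Eq. (1) has this form with $a=\min_i(1-\rho_i)$.

**Trust region.** An *$r$-ascent* is a sequence of points along which $f$ strictly increases, with consecutive points at Hamming distance at most $r$. Its length is its number of steps. A *local maximum* is a point with no better point at distance one. We define:

- $L_r(f,\mathbf h)$, the length of the longest $r$-ascent from $\mathbf h$;
- $T_r(f,\mathbf h)$, the length of the shortest $r$-ascent from $\mathbf h$ to a local maximum.

Let $L_r(f)$ and $T_r(f)$ be their maxima over $\mathbf h$. Clearly $T_r(f)\le L_r(f)$.

Consider a restart of CASMOPOLITAN with the TR radius capped at $r$. Its successive centres form an $r$-ascent. If no query is repeated, the restart therefore uses at most $(L_r(f)+1)V_r$ evaluations after its initial design. This remains true if it continues until its centre is a certified local maximum. Conversely, a restart whose first centre is $\mathbf h$ needs at least $T_r(f,\mathbf h)$ evaluations to reach a local maximum. Both statements hold for every surrogate, acquisition function and rule for resizing the TR below the cap.

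### 3.2 Extension to Mixed Search Spaces

On $\mathcal H\times\mathcal X$, Wan et al. use the kernel
$$\lambda\,k_xk_h+(1-\lambda)(k_h+k_x).\tag{3}$$
Continuous variables admit infinitely many improving moves. We therefore count categorical moves, with the continuous variables fully optimised after each one. Such moves form an ascent of the profile $f^\star(\mathbf h)=\max_{\mathbf x\in\mathcal X}f(\mathbf h,\mathbf x)$.

### 3.3 Theoretical Analysis

We first bound how many inputs a GP can predict accurately from few observations (Theorem 3.1). From this we bound the length of every ascent (Theorem 3.2). We then give matching lower bounds (Theorem 3.3) and treat mixed spaces (Theorem 3.4). All proofs are in App. B.

**Theorem 3.1.** *Let $k$ be a product kernel, let $t,p\ge1$ be integers, and put $N=t(p+1)$. After any $t$ or fewer noiseless observations of $g$, at most $\exp(pN^{1/p})$ points of $\mathcal H$ have posterior standard deviation below $a^{(p+1)/2}/N$.*

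This bound does not depend on $d$ or on the numbers of categories. For sharp asymptotics we use the following range of lengthscales, which includes fixed lengthscales and allows them to differ between variables.

**Assumption 3.1.** The kernel is given by Eq. (1). For some constant $C$ and some $\ell=\ell(d)$, we have $\ell\le\ell_i\le C\ell$ for all $i$, and $1/C\le\ell=o(d)$.

Under this assumption, put
$$s=\log(d/\ell),\qquad \Lambda=d^{\frac{s}{2\log s}}.$$
Since $s\to\infty$, every fixed power of $d$ is $\Lambda^{o(1)}$. If $\ell\le d^{o(1)}$, then $\Lambda=d^{(1/2+o(1))\log d/\log\log d}$.

**Theorem 3.2.** *For every product kernel, every $F$ and $\sigma$, and all integers $r,p\ge1$, with probability at least $1-3\cdot2^{-d}$,*
$$L_r(f)\le C_n\,V_r\Big(\sqrt d+\frac{\operatorname{osc}F}{\sigma}\Big)\,dp\;a^{-(p+1)/2}\exp\big(4p\,d^{1/p}\big),\tag{4}$$
*where $C_n$ depends only on $n$. In particular, with the same probability:*

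1. *if $a$ is bounded away from zero, then $L_r(f)\le(1+\operatorname{osc}F/\sigma)\,V_r\,d^{O(1)}$;*
2. *under Assumption 3.1, $L_r(f)\le(1+\operatorname{osc}F/\sigma)\,V_r\,\Lambda^{1+o(1)}$.*

**Theorem 3.3.** *Let Assumption 3.1 hold and fix $r\ge1$.*

1. *W.h.p., $L_r(g)=\Lambda^{1+o(1)}$.*
2. *If $\ell\ge\log^3d$, then w.h.p. $T_r(g)=\Lambda^{1+o(1)}$.*
3. *For every admissible $\ell$, there is a deterministic $F:\mathcal H\to\{0,-d\}$ such that w.h.p. $T_r(F+g)=\Lambda^{1+o(1)}$.*
4. *If $\ell\le d^{o(1)}$ and $\mathbf h_0$ is chosen independently of $g$, then w.h.p. $L_r(g,\mathbf h_0)=\Lambda^{1+o(1)}$.*

Parts 2 and 3 show that no choice of acquisition function lowers the exponent in a guarantee covering all starts. Part 4 shows that a random start does not lower it in a guarantee covering all improving moves.

**Theorem 3.4.** *Let $f$ be a centred GP with the kernel in Eq. (3), where $\lambda\in[0,1)$ is fixed and the lengthscales of $k_h$ satisfy Assumption 3.1. Suppose that $\mathcal X$ is compact, that $k_x(\mathbf x,\mathbf x)\le1$, and that $\mathrm{GP}(0,k_x)$ has continuous samples. Then, with probability at least $1-5\cdot2^{-d}$,*
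$$L_r(f^\star)\le V_r\,\Lambda^{1+o(1)}.$$
*The bound is uniform in $k_x$ and in the dimension of $\mathcal X$.*

**Discussion.** The exponent has a simple informal explanation. Among $m$ chosen variables there are about $(m/p)^p$ interactions of order at most $p$. Their coefficients depend on the other variables, which have enough freedom to tune about $d$ of them. The untuned interactions have size about $e^{-sp/2}$, leaving room for $e^{sp/2}$ prescribed increments. A counter of that length needs $m\approx sp$ variables. Hence $s^p\approx d$, and $e^{sp/2}\approx\Lambda$.

The cap on the radius is necessary. Sorting a ball of radius $\lfloor r/2\rfloor$ by function value gives an $r$-ascent, and $V_r\le V_1V_{\lfloor r/2\rfloor}^2$. Together with Theorems 3.2 and 3.3, this shows that under Assumption 3.1, w.h.p.,
$$\log L_r(g)=\Theta(\log V_r+\log\Lambda)\qquad\text{for all }1\le r\le d.$$
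The default implementation of CASMOPOLITAN allows radii proportional to $d$. At those radii, improvement alone cannot give a subexponential bound.

Our results have limitations. They concern exact local maxima and noiseless evaluations; a rule that ignores gains below $\epsilon$ trivially stops within $\operatorname{osc}f/\epsilon$ moves, at an approximate local maximum. The lower bounds apply to methods that follow an improving incumbent, rather than to all query algorithms. They also use either an unfavourable start or unfavourable moves, so they do not say that a typical run is slow. Finally, they are asymptotic, and we make no empirical claims.

## 4 Conclusion and Future Work

Under the exponentiated overlap prior, a restart of bounded radius can last quasi-polynomially long and no longer. The same exponent governs the prior itself and the worst bounded objective smoothed by it. It remains to determine the running time of a given acquisition function from a random start, the exponent for the zero-mean prior when $\ell\to0$, and whether part 2 of Theorem 3.3 holds for bounded $\ell$.

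# Appendix

## A Primer on Gaussian Estimates

**Conditioning.** For jointly Gaussian variables, conditional variances do not depend on the observed values, and further conditioning cannot increase them. A variable minus its conditional mean is independent of the conditioning variables. The determinant of a covariance matrix is the product of the successive conditional variances.

**Tails.** A centred Gaussian $X$ of variance at most $v$ satisfies $\Pr(|X|>u)\le2e^{-u^2/(2v)}$. The same bound holds for the maximum, minus its mean, of a continuous centred GP on a compact set whose variances are at most $v$ (Boucheron et al., 2013, Theorem 5.8). A union bound over $\mathcal H$ gives
$$\Pr\big(\operatorname{osc}g>\sqrt{8d\log(2n)}\big)\le2\cdot2^{-d}.\tag{5}$$

**Random signs.** Let $R=\sum_jw_j\varepsilon_j$ with independent uniform signs $\varepsilon_j$. If $0\le2u\sum_jw_j^2<1$, then
$$\mathbb E\,e^{uR^2}\le\Big(1-2u\sum_jw_j^2\Big)^{-1/2}.\tag{6}$$
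To see this, write $e^{uR^2}=\mathbb E_\xi e^{\sqrt{2u}\,\xi R}$ with $\xi$ standard normal, and use $\cosh v\le e^{v^2/2}$.

## B Proofs

### B.1 Proof of Theorem 3.1

For $v\ge1$, define $\phi_p(v)=\sum_{j=0}^p(\log v)^j/j!$.

**Lemma B.1.** *For every $p\ge0$, every nonempty $Z\subseteq\mathcal H$ contains a sequence of at least $\phi_p(|Z|)$ points such that $g$ has conditional variance at least $a^p$ at each, given its values at the earlier ones.*

**Proof.** We use induction on $|Z|$, for all $p$ at once. If $p=0$ or $|Z|=1$, one point suffices.

Otherwise, choose a coordinate $i$ that is not constant on $Z$, and let $c$ be a least frequent value among those it takes. Put $Z_1=\{\mathbf h\in Z:h_i=c\}$ and $Z_0=Z\setminus Z_1$, so that $1\le|Z_1|\le|Z_0|$. List the sequence for $(Z_0,p)$, followed by the sequence for $(Z_1,p-1)$.

The first part has the required variances. For the second part, note that $K_i$ remains positive semi-definite when $a$ is subtracted from its $(c,c)$ entry. We can therefore realise $g$ as
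$$g(\mathbf h)=g'(\mathbf h)+\sqrt a\,\mathbf 1\{h_i=c\}\,g''(\mathbf h_{-i}),$$
where $g'$ and $g''$ are independent GPs and $g''$ has kernel $\prod_{j\ne i}K_j$. On $Z_1$, the process $g''$ has the same law as $g$.

At a point of the second part, condition on all of $g'$ and on $g''$ at the earlier points of that part. This determines $g$ at every earlier point of the whole list. It leaves variance at least $a\cdot a^{p-1}$.

It remains to count. The derivative $\phi_p'(v)=\phi_{p-1}(v)/v$ is non-increasing on $[1,\infty)$, since its own derivative is $-(\log v)^{p-1}/((p-1)!\,v^2)$. Hence
$$\phi_p(|Z|)-\phi_p(|Z_0|)\le|Z_1|\,\phi_p'(|Z_1|)=\phi_{p-1}(|Z_1|).\qquad\square$$

To prove the theorem, put $\tau=a^{(p+1)/2}/N$. Let $Z$ be the set of points with posterior standard deviation below $\tau$; we may assume it is nonempty. Suppose that $\phi_p(|Z|)\ge N$. Lemma B.1 gives $N$ points of $Z$ whose prior covariance matrix $K$ satisfies $\det K\ge a^{pN}$.

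Write $K=K'+K''$, where $K'$ is the covariance of the posterior means and $K''$ is the posterior covariance. Then $K'$ has rank at most $t$, and $\operatorname{tr}K''<N\tau^2$. So at least $N-t=tp$ eigenvalues of $K$ are below $N\tau^2$, and all eigenvalues are at most $N$. Thus
$$\det K<N^N\tau^{2tp}=N^{t(1-p)}a^{pN}\le a^{pN},$$
a contradiction. Therefore $(\log|Z|)^p/p!<N$, which gives $\log|Z|\le pN^{1/p}$. $\square$

### B.2 Proof of Theorem 3.2

Apply Theorem 3.1 with $t=d$, and put
$$\tau=\frac{a^{(p+1)/2}}{d(p+1)},\qquad M=\big\lfloor\exp(2p\,d^{1/p})\big\rfloor.$$
Given points $\mathbf h^0,\dots,\mathbf h^{j-1}$ with $1\le j\le d$, let $Z_j$ be the set where $g$ has posterior standard deviation below $\tau$ after observing them. This set depends only on their locations and contains $\mathbf h^0$. Since $(p+1)^{1/p}\le2$, it has at most $M$ elements.

Call $(\mathbf h^0,\dots,\mathbf h^d)$ *admissible* if, for every $j\ge1$, the point $\mathbf h^j$ lies outside $Z_j$ but within distance $r$ of it. The admissible sequences form a deterministic family of size at most $n^d(MV_r)^d$.

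Set $\epsilon=\sigma\tau/(2nMV_r)$. Along an admissible sequence, each $f(\mathbf h^j)$ has conditional standard deviation at least $\sigma\tau$ given the earlier values. Consequently,
$$\Pr\big(|f(\mathbf h^j)-f(\mathbf h^0)|\le\epsilon\text{ for }j=1,\dots,d\big)\le\Big(\frac{\epsilon}{\sigma\tau}\Big)^d.$$
With probability at least $1-2^{-d}$, no admissible sequence has this property. Assume this event holds.

Suppose that an $r$-ascent of $M$ steps gains at most $\epsilon$. Let $\mathbf h^0$ be its first point. For $j=1,\dots,d$, let $\mathbf h^j$ be its first point outside $Z_j$. Such a point exists because the ascent has $M+1$ distinct points, and its predecessor on the ascent lies in $Z_j$. The resulting sequence is admissible and all its values are within $\epsilon$ of $f(\mathbf h^0)$, a contradiction.

Every $M$ consecutive steps therefore gain more than $\epsilon$, so
$$L_r(f)\le M+\frac{2nM^2V_r\operatorname{osc}f}{\sigma\tau}.$$
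Combining this with Eq. (5) proves Eq. (4).

For part 1, take $p=\lceil\log d\rceil$. For part 2, take $a=1-e^{-\ell/d}$ and
$$p=\Big\lceil\frac{\log d}{\log(s/\log s)}\Big\rceil=(1+o(1))\frac{\log d}{\log s}.$$
Then $\log(1/a)=s+o(1)$ and $p\to\infty$, so $a^{-(p+1)/2}=\Lambda^{1+o(1)}$. Also $p\,d^{1/p}\le ps/\log s=o(\log\Lambda)$. The polynomial factors in Eq. (4) are $\Lambda^{o(1)}$. $\square$

### B.3 A counter with no shortcuts

We write $\mathbf 1$ for the all-plus vector. In B.3–B.5, $x$ denotes a binary vector.

**Lemma B.2.** *Let $r,J\ge1$ and $m=(r+2)J$. There is a polynomial $\Gamma:\{\pm1\}^m\to\mathbb Z$ of degree at most $2r+4$, with $|\Gamma|\le J2^{J+2}$, such that every function $\tilde\Gamma$ with $\|\tilde\Gamma-\Gamma\|_\infty\le1/4$ satisfies*
$$L_1(\tilde\Gamma,\mathbf 1)\ge2^J,\qquad T_r(\tilde\Gamma,\mathbf 1)\ge2^J/r.$$

**Proof.** Put $B=r+2$. Encode the positions $\theta\in\mathbb Z_{2B}$ of a wheel by words in $\{\pm1\}^B$: start from $\mathbf 1$, and flip coordinates $1,\dots,B,1,\dots,B$ in turn. Hamming distance between codewords equals cyclic distance between positions.

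Split $x$ into $J$ words of length $B$. Write $\theta_i$ for the position encoded by word $i$, if there is one, and set $\theta_{J+1}=0$. Call index $i$ *proper* if $\theta_i$ and $\theta_{i+1}$ are defined and
$$e_i:=(\theta_i-2\theta_{i+1})\bmod 2B\ \in\{0,1,2\}.$$
Let $\Gamma=\sum_{i=1}^J\Gamma_i$, where $\Gamma_i=(2^i-1)e_i$ if $i$ is proper and $\Gamma_i=-2^{J+2}$ otherwise. Each term depends on at most $2B$ bits, which gives the degree bound. The bound on $|\Gamma|$ is immediate.

Call $x$ *legal* if all indices are proper. Put
$$\Gamma_{\max}=2\sum_{i=1}^J(2^i-1),\qquad\text{so that}\quad 2^J\le\Gamma_{\max}<2^{J+2}.$$
Then $x$ is legal exactly when $\Gamma(x)\ge0$, and $\Gamma(\mathbf 1)=0$.

*Progress is always possible.* Let $x$ be legal with $\Gamma(x)<\Gamma_{\max}$. Take the least $i$ with $e_i<2$ and advance $\theta_i$ by one. This flips one bit and raises $e_i$ by one. If $i>1$, it also changes $e_{i-1}$ from $2$ to $0$. The new point is legal, and $\Gamma$ rises by $(2^i-1)-2(2^{i-1}-1)=1$.

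*Progress is always slow.* Let $x,x'$ be legal and within distance $r$. Then $\theta_i'=\theta_i+\Delta_i$ for integers with $\sum_i|\Delta_i|\le r$ and $\Delta_{J+1}=0$. The integers $e_i'-e_i$ and $\Delta_i-2\Delta_{i+1}$ are congruent modulo $2B$. They differ by at most $2+2r<2B$, so they are equal. Hence
$$\Gamma(x')-\Gamma(x)=\sum_i(2^i-1)(\Delta_i-2\Delta_{i+1})=\sum_i\Delta_i\le r.$$

A move that raises $\Gamma$ also raises $\tilde\Gamma$, which proves the bound on $L_1$. A move that raises $\tilde\Gamma$ cannot lower the integer $\Gamma$. So an $r$-ascent of $\tilde\Gamma$ from $\mathbf 1$ stays legal and raises $\Gamma$ by at most $r$ per step. It meets no local maximum before $\Gamma=\Gamma_{\max}$. $\square$

### B.4 Finding the counter in the prior

Throughout, Assumption 3.1 holds. Fix $r$ and $\alpha\in(0,1)$; implicit constants may depend on them. Set
$$p=\Big\lfloor(1-\alpha)\frac{\log d}{\log s}\Big\rfloor,\qquad J=\Big\lfloor\frac{(1-\alpha)sp}{2\log2}\Big\rfloor,\qquad m=(r+2)J.$$
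Then $p\to\infty$, $m=\Theta(sp)=O(\log^2d)$, and
$$2^J=\Lambda^{(1-\alpha)^2+o(1)}.\tag{7}$$
The number $Q$ of subsets of $\{1,\dots,m\}$ of size at most $p$ satisfies $Q\le(em/p)^p\le d^{1-\alpha+o(1)}$.

**Slices.** Label two values of each variable $+1$ and $-1$. Write a point of the resulting cube as $(x,y)$, where $x$ consists of the first $m$ coordinates. The *slice* at $y$ is $\{\pm1\}^m\times\{y\}$. Put
$$\beta_i^2=\frac{1-\rho_i}{1+\rho_i},\qquad\beta=\min_{i\le d}\beta_i,\qquad\beta_S=\prod_{i\in S}\beta_i,\qquad c_*^2=\prod_{i\le m}\frac{1+\rho_i}2.$$
All $\beta_i^2$ are $\Theta(\ell/d)=\Theta(e^{-s})$. The $i$-th factor of the kernel is $\frac{1+\rho_i}2(1+\beta_i^2x_ix_i')$. Hence the Fourier expansion in $x$ has the form
$$g(x,y)=c_*\sum_{S\subseteq\{1,\dots,m\}}\beta_S\,G_S(y)\prod_{i\in S}x_i,$$
where the $G_S$ are independent centred GPs, each with kernel (1) on the last $d-m$ coordinates.

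Let $\hat\Gamma(S)$ be the Fourier coefficients of the counter, and define
$$\eta=\frac{\beta^{2r+4}}{J2^{J+2}},\qquad\mu_S=\frac{\eta\,\hat\Gamma(S)}{\beta_S}\quad(S\neq\emptyset),\qquad\delta=\frac\eta{8Q}.$$
Then $|\mu_S|\le1$, and $\mu_S=0$ for $|S|>2r+4$. Also $\eta=e^{-(1-\alpha+o(1))sp/2}$ and $\log(1/\delta)=O(\log^2d)$.

Call $y$ *faithful* if
$$\big|g(x,y)/c_*-G_\emptyset(y)-\eta\big(\Gamma(x)-\hat\Gamma(\emptyset)\big)\big|\le\eta/4\quad\text{for all }x.$$
On a faithful slice, $g$ is an increasing affine image of a function $\tilde\Gamma$ as in Lemma B.2. For large $d$, the following two conditions imply faithfulness:
$$|G_S(y)-\mu_S|\le\delta\qquad(1\le|S|\le p),\tag{8}$$
$$\sum_{|S|>p}\beta_S|G_S(y)|\le\eta/8.\tag{9}$$

For fixed $y$, the sum in Eq. (9) has expectation at most
$$\sum_{j>p}\Big(\frac{em\max_i\beta_i}p\Big)^j\le e^{-(1-o(1))sp/2}=o(\eta).$$
By Markov's inequality and independence, Eq. (9) holds with probability $1-o(1)$, uniformly in $y$, even conditionally on all the processes $G_S$ with $|S|\le p$.

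**Families of slices.** Choose $q$ disjoint nonempty blocks among the last $d-m$ coordinates, each of size at most $2r+1$. For $z\in\{\pm1\}^q$, let $y(z)$ equal $z_j$ on block $j$ and $+1$ elsewhere. The process $z\mapsto G_S(y(z))$ has covariance $e^{\kappa(R-1)}$, where
$$R=\sum_jw_jz_jz_j',\qquad\kappa w_j=\sum_{i\in\text{block }j}\frac{\ell_i}{2d},\qquad\sum_jw_j=1.$$
Thus $w_j=\Theta(1/q)$ and $\kappa=\Theta(q\ell/d)$. Expanding the exponential gives
$$e^{\kappa(R-1)}=e^{-\kappa}(1+\kappa R)+\gamma^2\psi_0(R),\qquad\gamma^2=1-e^{-\kappa}(1+\kappa).\tag{10}$$
Here $\psi_0$ is a convex combination of $R^2,R^3,\dots$. Both terms in Eq. (10) are therefore covariance kernels, $\psi_0(1)=1$, and $|\psi_0(R)|\le R^2$. Moreover, $\min(\kappa,1)^2/6\le\gamma^2\le1$.

**Lemma B.3.** *Let $d^{1-\alpha/2}\le D=o(q)$. Let $\mathbf G$ be a vector of at most $Q$ independent centred GPs on $\{\pm1\}^q$, with unit variance and a common correlation $\psi$ satisfying $|\psi|\le R^2+o(1/D)$ uniformly. Let $\Omega$ be a deterministic set containing at least half of $\{\pm1\}^q$, and let $\mathbf u(z)$ be deterministic targets with $\|\mathbf u(z)\|_2^2\le D/4$ on $\Omega$. Put $E_z=\{\|\mathbf G(z)-\mathbf u(z)\|_\infty\le\delta\}$. Then*
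$$W:=\frac1{|\Omega|}\sum_{z\in\Omega}\frac{\mathbf 1_{E_z}}{\Pr(E_z)}\longrightarrow1\quad\text{in probability.}$$

**Proof.** We have $Q\log(1/\delta)=o(D)$. For large $d$, every vector $\mathbf v$ in the box defining $E_z$ has $\|\mathbf v\|_2^2\le D$. Hence
$$\Pr(E_z)\ge(2\delta/\sqrt{2\pi})^Qe^{-D/2}\ge e^{-D}.$$

If $|\psi|\le1/2$, the joint density of $(\mathbf G(z),\mathbf G(z'))$ on the two boxes, divided by the product of its marginals, is at most
$$(1-\psi^2)^{-Q/2}\exp\Big(\frac{2\psi\,\mathbf v\cdot\mathbf v'-\psi^2(\|\mathbf v\|_2^2+\|\mathbf v'\|_2^2)}{2(1-\psi^2)}\Big)\le e^{Q\psi^2+\frac43D|\psi|}\le e^{2D|\psi|}.$$
If $|\psi|>1/2$, we instead use $\Pr(E_z\cap E_{z'})\le\Pr(E_z)$ and $\Pr(E_{z'})\ge e^{-D}$. In both cases,
$$\Pr(E_z\cap E_{z'})\le e^{2D|\psi|}\Pr(E_z)\Pr(E_{z'}).$$

Now $\mathbb EW=1$. Extending the average from $\Omega^2$ to all pairs and applying Eq. (6), we obtain
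$$\operatorname{Var}W\le4\,\mathbb E_{z,z'}\big(e^{2D|\psi|}-1\big)\le4\Big(e^{o(1)}\big(1-O(D/q)\big)^{-1/2}-1\Big)\to0.\qquad\square$$

**Lemma B.4.** *Let $q\ge d^{1-\alpha/5}$, and let $\Omega$ contain at least three quarters of $\{\pm1\}^q$. The blocks and $\Omega$ may depend on $G_\emptyset$, but on no other $G_S$. Then w.h.p. $y(z)$ is faithful for some $z\in\Omega$.*

**Proof.** Condition on $G_\emptyset$. By Eq. (10), for $1\le|S|\le p$ we may realise
$$G_S(y(z))=\gamma G_S'(z)+G_S''(z),$$
where all the processes are independent, $G_S'$ has covariance $\psi_0$, and $G_S''$ has variance at most one. Put $u_S(z)=(\mu_S-G_S''(z))/\gamma$ and $D=d^{1-\alpha/2}=o(q)$.

Since $\kappa^{-1}=O(d^{\alpha/5})$,
$$\mathbb E\|\mathbf u(z)\|_2^2\le2Q/\gamma^2\le d^{1-3\alpha/5+o(1)}=o(D).$$
By Markov's inequality, w.h.p. the set $\{z\in\Omega:\|\mathbf u(z)\|_2^2\le D/4\}$ contains at least half of the cube. Condition on the $G_S''$, and apply Lemma B.3 to this set and to $\mathbf G=(G_S')$. W.h.p. $W>0$, so some $z\in\Omega$ satisfies Eq. (8).

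The first such $z$ is determined by the processes $G_S$ with $|S|\le p$. It therefore satisfies Eq. (9) w.h.p. as well. $\square$

### B.5 Proof of Theorem 3.3

All four upper bounds follow from Theorem 3.2 and $T_r\le L_r$. For each fixed $\alpha$, we prove a lower bound of $2^J/r$ w.h.p. By Eq. (7), letting $\alpha\to0$ sufficiently slowly then gives $\Lambda^{1-o(1)}$.

**Parts 1 and 3.** Partition the last $d-m$ coordinates into blocks of sizes between $r+1$ and $2r+1$, so that $q=\Theta(d)$. By Lemma B.4, w.h.p. some $y(z)$ is faithful. Lemma B.2 then gives $L_1(g)\ge2^J$, proving part 1.

Let $F=0$ on the union of the slices at the points $y(z)$, and $F=-d$ elsewhere. Distinct slices in this union are at distance greater than $r$. So a move of radius at most $r$ that leaves one of them lowers $F$ by $d$. By Eq. (5), w.h.p. no such move improves $F+g$.

Every $r$-ascent from $(\mathbf 1,y(z))$ thus stays in its slice. A local maximum of $F+g$ is also a local maximum within that slice. For faithful $y(z)$, Lemma B.2 gives $T_r(F+g)\ge2^J/r$.

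**Part 2.** We replace the confining mean by placing the counter on a high peak of $g$. Use all of the last $d-m$ coordinates as singleton blocks, so that $z=y$ and $\kappa=\Theta(\ell)$. Put
$$A=\sqrt d\,(\log d)^{-1/4},\qquad D=8A^2=o(d).$$
Apply Lemma B.3 to $\mathbf G=(G_S)_{|S|\le p}$, with target $A$ for $S=\emptyset$ and $\mu_S$ otherwise. The target has squared norm at most $A^2+Q\le D/4$. The condition on the correlation follows from Eq. (10), because $\ell\ge\log^3d$ gives $e^{-\kappa}(1+\kappa)=o(1/D)$. Hence $W\to1$ in probability.

Call $y$ *sealed* if every point outside its slice, but within distance $r$ of it, has a lower value of $g$ than every point of the slice. We claim that, uniformly in $y$,
$$\Pr(y\text{ is faithful and sealed}\mid E_y)=1-o(1).\tag{11}$$

Given $E_y$, Eq. (8) holds and Eq. (9) holds w.h.p. On these events $y$ is faithful. Since $\eta\max|\Gamma|\le\beta^2$ and $\delta\le\eta\le\beta^2$, we also have
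$$|g(x,y)/c_*-A|\le4\beta^2\quad\text{for all }x.$$

Now condition on the whole slice, and let $\mathbf h$ be an outside point within distance $r$. As the kernel is a product, so are the regression weights of $g(\mathbf h)$ on the slice:

- a coordinate $i\le m$ with $h_i=\pm1$ contributes $(1,0)$ or $(0,1)$;
- a coordinate $i\le m$ with any other value contributes $\frac{\rho_i}{1+\rho_i}(1,1)$;
- a coordinate $i>m$ contributes the scalar $\rho_i$ if it differs from $y$, and $1$ otherwise.

The weights are non-negative. Since $\rho_i\le\frac{2\rho_i}{1+\rho_i}=1-\beta_i^2$ and $\mathbf h$ is outside the slice, they sum to at most $1-\beta^2$. Therefore
$$\mathbb E[g(\mathbf h)\mid\text{slice}]\le c_*(1-\beta^2)(A+4\beta^2)\le\min_xg(x,y)-c_*\beta^2(A-8).$$

The residual of $g(\mathbf h)$ is independent of the slice. Its variance is at most $\mathbb E(g(\mathbf h)-g(\mathbf h'))^2=O(\beta^2)$, where $\mathbf h'$ is a nearest point of the slice. There are at most $2^mV_r=e^{O(\log^2d)}$ choices of $\mathbf h$, so w.h.p. all residuals are $O(\beta\log d)$.

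It remains to check that $c_*\beta A/\log d\to\infty$. We have $c_*^2\ge e^{-O(m\ell/d)}$. Here $m\ell/d=O(spe^{-s})=o(\log d)$ always, and $m\ell/d=o(1)$ when $\ell\le\sqrt d$. So, whether or not $\ell\le\sqrt d$, we have $c_*^2\ell\ge\frac12\log^3d$ for large $d$. Thus
$$(c_*\beta A)^2=\Theta\big(c_*^2\ell/\sqrt{\log d}\big)$$
is at least a constant times $\log^{5/2}d$. This proves Eq. (11).

By Eq. (11), the contribution to $W$ from those $y$ that are not both faithful and sealed has expectation $o(1)$. Since $W\to1$, w.h.p. some $y$ is both. No $r$-ascent leaves its slice, and Lemma B.2 gives $T_r(g)\ge2^J/r$.

**Part 4.** Condition on $\mathbf h_0$ and choose the labels so that $\mathbf h_0=(\mathbf 1,\mathbf 1)$. We show that most slices in a large family can be reached from $\mathbf h_0$ by improving single flips.

Identify $y$ with its set of minus coordinates, and put $\nu_i=\sqrt{1-\rho_i^2}=\Theta(\beta)$. Comparing covariances one coordinate at a time shows that
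$$G_\emptyset(y)=\sum_{U\subseteq y}\xi_U\prod_{i\in U}\nu_i\prod_{i\in y\setminus U}\rho_i,$$
with independent standard normals $\xi_U$. This triangular system is invertible, so the $\xi_U$ are functions of $G_\emptyset$.

Let $q=\lceil d^{1-\alpha/5}\rceil$. W.h.p. at least $q$ coordinates satisfy $1\le\xi_{\{i\}}\le2$. Let $I$ consist of the first $q$ of them, and use these as singleton blocks. Since $\ell\le d^{o(1)}$, we have $\beta=d^{-1/2+o(1)}$ and $q\beta^2=d^{-\alpha/5+o(1)}$.

Condition on all the $\xi_{\{i\}}$. For $y\subset I$ and $i\in I\setminus y$,
$$G_\emptyset(y\cup\{i\})-G_\emptyset(y)=\nu_i\Big(\xi_{\{i\}}\prod_{j\in y}\rho_j+\zeta\Big)-(1-\rho_i)G_\emptyset(y).$$
Here $\prod_{j\in y}\rho_j=1-o(1)$, and $\zeta$ is a centred Gaussian of variance $1-\prod_{j\in y}\rho_j^2=O(q\beta^2)$. The variable $G_\emptyset(y)$ has conditional mean $O(q\beta)$ and conditional variance at most one.

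Except with superpolynomially small probability, $|\zeta|\le1/4$ and $|G_\emptyset(y)|\le O(q\beta)+d^{1/4}=o(1/\beta)$. The increment is then at least $\nu_i/2$.

Let $\Omega$ consist of the $y\subseteq I$ for which this bound holds at every step when the elements of $y$ are added in increasing order. A union bound over the at most $q$ steps, followed by Markov's inequality, shows that w.h.p. $\Omega$ contains at least three quarters of the subsets of $I$. Both $I$ and $\Omega$ are determined by $G_\emptyset$. By Lemma B.4, w.h.p. some $y^*\in\Omega$ is faithful.

Finally, the process
$$g(\mathbf 1,y)/c_*-G_\emptyset(y)=\sum_{S\ne\emptyset}\beta_SG_S(y)$$
is independent of $G_\emptyset$, and its increment across one edge has variance $O(m\beta^4)$. The subcube on $I$ has at most $q2^q$ edges, so w.h.p. all these increments are $O(\beta^2\sqrt{mq})=o(\beta)$.

The path from $\mathbf h_0$ to $(\mathbf 1,y^*)$ is therefore a $1$-ascent of $g$. By Lemma B.2 it continues for at least $2^J$ further steps. $\square$

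### B.6 Proof of Theorem 3.4

Let $v=k_h(\mathbf h,\mathbf h)\ge1$, so that $k_h=vk$. We can write
$$f(\mathbf h,\mathbf x)=f_0(\mathbf h,\mathbf x)+\sigma g(\mathbf h),\qquad\sigma^2=(1-\lambda)v,$$
where $f_0$ is independent of $g$ and has kernel $\lambda k_xk_h+(1-\lambda)k_x$. Then $f^\star=F+\sigma g$ with $F(\mathbf h)=\max_{\mathbf x}f_0(\mathbf h,\mathbf x)$.

The process $f_0(\mathbf h,\cdot)$ has the same law for every $\mathbf h$, and its variances are at most $v$. So the variables $F(\mathbf h)$ share a common mean. The tail bound of App. A and a union bound give $\operatorname{osc}F\le\sqrt{8vd\log(2n)}$ with probability at least $1-2\cdot2^{-d}$.

On this event, $\operatorname{osc}F/\sigma=O(\sqrt d)$. Conditioning on $f_0$ and applying part 2 of Theorem 3.2 completes the proof. $\square$
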